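# Polyhedral approximation of one-parameter analytic constraints has worst-case size $\ln^{2+o(1)}(1/\epsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a finite-dimensional space of real-analytic functions on $[0,1]$. We ask how many linear inequalities, with additional variables allowed, are needed to approximate within relative accuracy $\epsilon$ the constraint

$$\text{(SI)}\qquad p(x)\ge 0\quad\text{for all }x\in[0,1]\qquad[p\in V].$$

For trigonometric polynomials of degree one, (SI) is the three-dimensional second-order cone, and Ben-Tal and Nemirovski showed that the answer has order $\ln(1/\epsilon)$. We prove the following.

(i) For every fixed $V$, $\ln^{2+o(1)}(1/\epsilon)$ inequalities suffice as $\epsilon\to0$.

(ii) If solutions of (SI) can have two independently placed double zeros, for instance if $V$ contains all quartics, then $\ln^{2-o(1)}(1/\epsilon)$ inequalities are necessary.

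(iii) In every fixed dimension $n\ge4$, the cyclic polytope on $N$ consecutive integers has extension complexity $\ln^{2+o(1)}N$.

## 1. Introduction

Ben-Tal and Nemirovski (2001) approximated the cone $\mathbf L^2=\{(y,t)\mid \sqrt{y_1^2+y_2^2}\le t\}$ within $\epsilon$ by a projection of a polyhedral cone with $O(\ln(1/\epsilon))$ facets, and proved this order optimal. Membership in $\mathbf L^2$ means that
$$t+y_1\cos 2\pi x+y_2\sin2\pi x\ge0\quad\text{for all }x\in[0,1].$$
Their result thus compresses one particular one-parameter family of linear inequalities. Other such families occur in polynomial optimization, filter design, and robust optimization with a scalar uncertain parameter. We determine how far the compression extends to them.

Let $V$ be a finite-dimensional space of real functions analytic in a neighborhood of $[0,1]$, and put $\|p\|=\max_{[0,1]}|p|$. A *polyhedral $\epsilon$-approximation* of (SI) is a linear map $\Pi(p,u)$ with values in $\mathbf R^q$ such that

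(i) if $p\in V$ satisfies (SI), then $\Pi(p,u)\ge0$ for some $u$;

(ii) if $\Pi(p,u)\ge0$, then $p(x)\ge-\epsilon\|p\|$ on $[0,1]$.

Let $q(V,\epsilon)$ be the least possible $q$. One may always take $\dim u\le q$. For $\mathbf L^2$ this is the notion of Ben-Tal and Nemirovski, up to a constant factor in $\epsilon$. Our question is:

*Is $q(V,\epsilon)$ always $O(\ln(1/\epsilon))$? If not, how fast can it grow?*

We say that $V$ has *two free zeros* if there are a nondegenerate interval $\Sigma\subset[0,1]$ and a constant $\Gamma$ such that, for all $a,b\in\Sigma$, some solution $p_{a,b}$ of (SI) satisfies
$$(x-a)^2(x-b)^2\le p_{a,b}(x)\le\Gamma(x-a)^2(x-b)^2\qquad(x\in\Sigma).$$
Throughout, $c$ denotes positive absolute constants.

**THEOREM 1.1.** *For every $V$ as above and all sufficiently small $\epsilon$, depending on $V$:*

(i) $q(V,\epsilon)\le \ln^2\frac1\epsilon\,\left(\ln\ln\frac1\epsilon\right)^{C(V)}$, *where $C(V)$ depends only on $V$;*

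(ii) *if $V$ has two free zeros, then* $q(V,\epsilon)\ge c\,\ln^2\frac1\epsilon\,\left(\ln\ln\frac1\epsilon\right)^{-2}$.

There is an exact counterpart for the cyclic polytope
$$\mathbf C^n_N=\operatorname{conv}\{(x,x^2,\dots,x^n)\mid x\in X_N\},\qquad X_N=\{0,\dots,N-1\}.$$
Its *extension complexity* $\operatorname{xc}(\mathbf C_N^n)$ is the least number of facets of a polytope projecting onto it. We use the theorem of Yannakakis (1991) in the following form. The extension complexity of a polytope of positive dimension is the least number of nonnegative functions on its vertex set whose conic hull contains every affine function that is nonnegative on that set. For $\mathbf C_N^n$, the affine functions are the polynomials of degree at most $n$ on $X_N$.

**THEOREM 1.2.** (i) *For fixed $n\ge2$ and large $N$,* $\operatorname{xc}(\mathbf C^n_N)\le \ln^2N\,(\ln\ln N)^{C(n)}$.

(ii) *If $4\le n\le N^{1/100}$ and $\Lambda=\ln(n\ln N)$, then*
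$$\operatorname{xc}(\mathbf C^n_N)\ge c\max\left\{\frac n{\Lambda^2},\frac{n^2}{\Lambda^4}\right\}\ln^2N.\tag{1}$$

The closest earlier result is due to Bogomolov et al. (2015), who proved
$$\operatorname{xc}(\mathbf C^n_N)\le2(2\lfloor\log_2(N-1)\rfloor+2)^{\lfloor n/2\rfloor}$$
and noted that no matching lower bound was known. Theorem 1.2 shows that their exponent is optimal for $n=4,5$, and that the correct exponent remains $2$ in all higher fixed dimensions.

Earlier lower-bound methods stop at order $\ln N$ for fixed $n$. This applies to counting faces (Ben-Tal and Nemirovski 2001, Goemans 2015). It also applies to every argument using only the zero pattern of the slack matrix, since such bounds are $O(n^2\ln N)$ (Fiorini et al. 2013). Among related results, Fawzi (2019) proved that the cone of positive semidefinite $3\times3$ Hankel matrices, dual to the nonnegative quartics, has no exact second-order cone representation. The lower bounds of Braun et al. (2015) and Fawzi (2021) for polyhedral approximations of spectrahedra concern growing dimension.

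**EXAMPLE 1: POLYNOMIALS.** The polynomials of degree at most $n$ have two free zeros when $n\ge4$, so $q(V,\epsilon)=\ln^{2+o(1)}(1/\epsilon)$ for each such $n$. For $n\le3$, discretization and the bound of Bogomolov et al. give $O(\ln(1/\epsilon))$.

**EXAMPLE 2: TRIGONOMETRIC POLYNOMIALS.** For period one and any fixed degree at least two, take $\Sigma=[0,\frac12]$ and $p_{a,b}(x)=\sin^2\pi(x-a)\,\sin^2\pi(x-b)$. The exponent of $\ln(1/\epsilon)$ is therefore $1$ in degree one and $2$ in every higher degree.

**EXAMPLE 3: EXPONENTIAL SUMS.** Suppose $V$ contains $e^{\lambda_ix}$ for five distinct real $\lambda_i$. A nontrivial combination of these functions has at most four real zeros, counted with multiplicity. Hence the continuous extension of
$$\Phi(z_1,\dots,z_5)=\det[e^{\lambda_iz_j}]\Big/\prod_{j<k}(z_k-z_j)$$
does not vanish on $[0,1]^5$. A fixed multiple of $(x-a)^2(x-b)^2\Phi(a,a,b,b,x)$ serves as $p_{a,b}$, and the exponent is again $2$.

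We prove the upper bounds in §2 and the lower bounds in §3. In §4 we derive a gap between linear and semidefinite formulations in dimension four.

## 2. The construction

We write a nonnegative function as a telescoping sum with one term for each binary scale. For squared distances, such a sum underlies the reflection construction; see Hrubeš (2012). With several zeros, the new task is to tell their neighborhoods apart while retaining very little information about $x$. We do this with a finite-state procedure that reads the digits of $x$, in the spirit of formulations derived from dynamic programs (Martin et al. 1990).

**Cells and local expansions.** Let $G$ consist of the points $x=\sum_{t=1}^D\xi_t2^{-t}$ with $\xi_t\in\{0,1\}$, and put $\ell_s=2^{-s}$. A *cell of depth $s$* is a subset $I\subset G$ obtained by fixing $\xi_1,\dots,\xi_s$. Its smallest point is $x_I$. We set
$$y_s(x)=(x-x_I)/\ell_s\in[0,1)\quad(x\in I),\qquad p_I(y)=p(x_I+\ell_sy).$$

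For a power series $\phi=\sum_k\phi_ky^k$, let $|\phi|_1=\sum_k|\phi_k|$. This norm is submultiplicative, and $|\phi_I|_1\le|\phi|_1$. The *margin* of a real series is
$$\mu(\phi)=\phi_0-\sum_{k\ge1}|\phi_k|.$$
Clearly $\mu(\phi-\psi)\ge\mu(\phi)-|\psi|_1$. For $k\ge1$, a polynomial of degree at most $k$ with nonnegative margin is a nonnegative combination of $1\pm y,\dots,1\pm y^k$.

Call a real power series $p$ *$n$-tame* if
$$p(z)=\alpha\,v(z)\prod_j(z-a_j),\qquad \alpha\ne0,\quad |v-1|_1\le\tfrac1{20},$$
with at most $n$ *roots* $a_j\in\mathbf C$.

**PROPOSITION 2.1.** *Let $n\ge2$ and $D\ge4$. There are families $\mathcal A_0,\dots,\mathcal A_D$ of subsets of $G$, each of size at most $D(\ln D)^{C(n)}$, such that every $n$-tame $p$ that is nonnegative on $G$ can be written as*
$$p(x)=\sum_{s=0}^D\sum_{A\in\mathcal A_s}\mathbf 1_A(x)\,\phi_{s,A}(y_s(x))\qquad(x\in G),\tag{2}$$
*where*

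(a) *every $\phi_{s,A}$ has nonnegative margin;*

(b) *for each $s$, the sets $A$ with $\phi_{s,A}\ne0$ are disjoint;*

(c) *up to an additive constant, $\phi_{s,A}$ is one of $0$, $p_I$, $-p_J$, $p_I-p_J$, with $I,J$ cells of depth $s$.*

Fix $p$ as in the proposition.

**Live cells.** A cell $I$ of depth $s$ is *live* if $|x_I-a_j|\le8n\ell_s$ for some $j$. There are at most $17n^2$ live cells of each depth, and the parent of a live cell is live. Put
$$\tau(I)=|\alpha|\prod_j(|x_I-a_j|+\ell_s).$$
Then
$$|p_I|_1\le2\tau(I)\ \text{ for every }I,\qquad \mu(p_I)\ge\tfrac12\tau(I)\ \text{ if $I$ is not live}.\tag{3}$$

The first bound follows from submultiplicativity. For the second, let $\alpha'=\alpha\prod_j(x_I-a_j)$. We have $|\alpha'|\ge e^{-1/8}\tau(I)$ and
$$|p_I/\alpha'-1|_1\le\tfrac{21}{20}e^{1/8}-1<\tfrac15.$$
Since $p_I(0)\ge0$, it follows that $\mu(p_I)\ge\frac45|\alpha'|\ge\frac12\tau(I)$.

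We take $\mathcal A_0=\{G\}$. If $G$ is not live, (3) gives (2) with a single term. Assume from now on that $G$ is live. If $x$ belongs to a cell that is not live, let $E(x)$ be the largest such cell.

**Checkpoints.** Let $\mathcal B$ be the set of integers $\beta\ge1$ such that
$$\tfrac12\ell_\beta\le|a_i-a_j|\le3\ell_\beta\quad\text{for some }i,j.$$
Each pair of roots contributes at most three values, so $|\mathcal B|\le2n^2$. A *checkpoint* is an integer $t\le D$ of the form
$$t(\beta,e)=2^e\lceil\beta/2^e\rceil,\qquad \beta\in\mathcal B,\quad e=0,1,\dots.$$
With $\lambda=1+\lfloor\log_2D\rfloor$, there are at most $2n^2\lambda$ checkpoints. Those *retained at depth $s$* form the set
$$T_s=\{t(\beta,e)\mid 0\le s-t(\beta,e)\le4n2^e\}.$$
We need three properties of these sets.

1. $T_s\subset T_{s-1}\cup\{s\}$. This is immediate.
2. $|T_s|\le\kappa:=2n^2(4n+1)$. Indeed, fix $\beta$ and let $e_0$ be the least exponent contributing to $T_s$. All contributions of this $\beta$ are multiples of $2^{e_0}$ in $[s-4n2^{e_0},s]$.
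3. $T_s$ lies in a set $\widehat T_s$ of size at most $(4n+1)\lambda$ that does not depend on $p$. Take the union, over $0\le e<\lambda$, of the positive multiples of $2^e$ in $[s-4n2^e,s]$.

**Classes.** We use hashing by random linear maps (Carter and Wegman 1979). Put $M=2n^2\lambda(17n^2)^2$ and $h=\lceil\log_2(8M)\rceil$.

**LEMMA 2.1.** *There is a list of $MD$ linear maps $\mathbf F_2^D\to\mathbf F_2^h$ such that, for any set of at most $M$ nonzero vectors, some map in the list annihilates none of them.*

**PROOF.** Choose the maps independently and uniformly. A given nonzero vector is annihilated by at least $D$ of them with probability at most
$$\binom{MD}{D}2^{-hD}\le(3/8)^D<2^{-D}.$$
Thus, for some list, each nonzero vector is annihilated by fewer than $D$ maps. Any $M$ vectors then exclude fewer than $MD$ maps. $\square$

Fix this list independently of $p$. For a map $H$ in it, write $H_t(x)=H(\xi_1,\dots,\xi_t,0,\dots,0)$. By the choice of $M$, we can select $H$ so that *for every checkpoint $t$, the map $H_t$ takes distinct values on distinct live cells of depth $t$.*

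Let $\nu=1+\lceil2n\log_2(36n)\rceil$. The *state of $x$ at depth $s$* consists of

- the last $\min\{s,\nu\}$ of the digits $\xi_1,\dots,\xi_s$;
- the values $H_t(x)$ for $t\in T_s\cup\{s\}$.

Points with a common state form a *class of depth $s$*. Each class is a union of cells of that depth. By property 1 and linearity of $H$, the state at depth $s$ is determined by the state at depth $s-1$ and the digit $\xi_s$.

The next lemma says that a live cell can share its state only with places where $p$ is considerably larger.

**LEMMA 2.2.** *Let $J$ be a live cell of depth $s$, and let $x\notin J$ belong to the same class of depth $s$. Then the depth-$s$ cell of $x$ is not live, and $\tau(E(x))\ge4\tau(J)$.*

**PROOF.** Define $\beta\ge1$ by $\ell_\beta\le|x-x_J|<2\ell_\beta$, and put $\Delta=s-\beta$. Agreement of the retained digits gives $|x-x_J|\ge(2^\nu-1)\ell_s$. Hence $\Delta\ge\nu-1$, and
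$$\omega:=2^{\Delta/(2n)}\ge36n.$$
Choose a root $b$ with $|x_J-b|\le8n\ell_s\le\ell_\beta/4$. Let $r\le s$ be the largest depth, up to $s$, at which the cell of $x$ is live. We claim that
$$r<\beta+\Delta/(2n).\tag{4}$$

Suppose otherwise. Then some root $a$ satisfies $|x-a|\le9n\ell_r\le\ell_\beta/4$. Thus $\ell_\beta/2\le|a-b|\le3\ell_\beta$, and $\beta\in\mathcal B$. Choose $e\ge0$ with $2^e\le\Delta/(2n)<2^{e+1}$, and let $t=t(\beta,e)$. We have
$$\beta\le t\le r,\qquad 0\le s-t\le\Delta<4n2^e,$$
so $t\in T_s$. The depth-$t$ cells of $x$ and $x_J$ are both live. They are distinct because $|x-x_J|\ge\ell_t$. Hence $H_t(x)\ne H_t(x_J)$, although the states agree. This proves (4).

In particular $r<s$, which is the first assertion. The cell $E=E(x)$ has depth $r+1$, and $\ell_{r+1}\ge\ell_\beta/(2\omega)$. For every root $a_j$,
$$|x_J-a_j|+\ell_s\le|x_E-a_j|+\ell_{r+1}+3\ell_\beta\le7\omega\,(|x_E-a_j|+\ell_{r+1}).$$
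For the root $b$ we have the better estimates
$$|x_J-b|+\ell_s\le9n\omega^{-2n}\ell_\beta,\qquad |x_E-b|+\ell_{r+1}\ge|x-b|\ge\tfrac34\ell_\beta.$$
Multiplying over the roots gives
$$\tau(J)/\tau(E)\le12n\omega^{-2n}(7\omega)^{n-1}\le\tfrac14.\qquad\square$$

**PROOF OF PROPOSITION 2.1.** By Lemma 2.2, a class of depth $s$ contains at most one live cell of that depth. Define $F_s$ on each such class $A$ by
$$F_s(x)=\begin{cases}p_J(y_s(x)),&\text{if $A$ contains the live cell $J$ of depth $s$},\\[2pt] \frac12\min_{z\in A}\tau(E(z)),&\text{if it contains none}.\end{cases}$$
Then $F_0=p$. Since $y_D=0$, the function $F_D$ is a nonnegative constant on each class of depth $D$.

Take a class $A$ of depth $s-1$ and a digit $\xi$. The set $A^\xi=\{x\in A\mid\xi_s=\xi\}$ lies in a single class $A'$ of depth $s$. We show that, on $A^\xi$, the difference $F_{s-1}-F_s$ is a series in $y_s$ with nonnegative margin.

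If $A^\xi$ contains a live cell $J$ of depth $s$, its parent is the live cell of $A$. Both functions then equal $p_J(y_s)$ on $A^\xi$, and the difference is zero.

Otherwise there is a point $x^*\in A^\xi$ such that
$$F_{s-1}=\psi(y_s)\ \text{ on }A^\xi,\qquad \mu(\psi)\ge\tfrac12\tau(E(x^*)).\tag{5}$$
To see this, suppose first that $A$ contains a live cell. Its child $I\subset A^\xi$ is not live, and (3) gives (5) with $\psi=p_I$ and $x^*=x_I$. If $A$ contains no live cell, take a point attaining the minimum that defines $F_{s-1}$ and set its $s$th digit to $\xi$. This changes neither its class of depth $s-1$ nor its cell $E$.

On $A'$, the function $F_s$ is a series in $y_s$ of norm at most $\frac12\tau(E(x^*))$. If $A'$ has no live cell, this follows from the definition. If it has a live cell $J$, then $x^*\notin J$, and it follows from (3) and Lemma 2.2. Together with (5), this gives the required margin.

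Now
$$p=F_D+\sum_{s=1}^D(F_{s-1}-F_s).$$
After absorbing $F_D$ into the constant terms at depth $D$, we obtain (2) with (a)–(c).

Finally, for $s\ge1$ let $\mathcal A_s$ contain all sets $A^\xi$ that arise at depth $s$ for any $p$. Such a set is specified by a map in the list, a subset of $\widehat T_{s-1}$ of size at most $\kappa$, at most $\kappa+1$ hash values, and at most $\nu+1$ digits. Therefore
$$|\mathcal A_s|\le MD\,\big((4n+1)\lambda+1\big)^{\kappa}(16M)^{\kappa+1}2^{\nu+1}\le D(\ln D)^{C(n)}.\qquad\square$$

**PROOF OF THEOREM 1.2(i).** A nonzero polynomial of degree at most $n$ is $n$-tame. If it is nonnegative on $G$, then by (a) and (c) it lies in the conic hull of the nonnegative functions
$$\mathbf 1_A\,(1\pm y_s^k),\qquad 0\le s\le D,\quad A\in\mathcal A_s,\quad1\le k\le n.\tag{6}$$
Choose $D$ with $2^D\le N<2^{D+1}$. Split $X_N$ into two disjoint parts, each contained in a set of $2^D$ consecutive points of $X_N$. On each part use a rescaled copy of (6), extended by zero to the other part. Yannakakis's theorem gives the bound. $\square$

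**PROOF OF THEOREM 1.1(i).** In this proof, $C$ denotes constants depending only on $V$.

*Reduction to tame functions.* Let $\Omega_\rho$ be the closed complex $\rho$-neighborhood of $[0,1]$. Given $p_0$ in the unit sphere of $V$, choose a small $\rho>0$ such that $p_0$ has no zeros on $\partial\Omega_\rho$. By Rouché's theorem, all $p$ close to $p_0$ have the same number of zeros $a_j$ in $\Omega_\rho$, and these stay away from the boundary. The zero-free function $\tilde p=p/\prod_j(z-a_j)$ has modulus between two fixed positive constants on the boundary, hence throughout $\Omega_\rho$.

By compactness of the sphere, there are $n\ge2$, $\rho>0$ and $C$ such that every nonzero $p\in V$ is a product of at most $n$ linear factors and a holomorphic function $\tilde p$ with
$$\max_{\Omega_\rho}|\tilde p|\le C\min_{\Omega_\rho}|\tilde p|.$$
Also $|p|\le C\|p\|$ on $\Omega_\rho$. For a sufficiently large fixed integer $m$, Cauchy's estimates now give two facts about each function
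$$z\mapsto p((j+z)/m),\qquad j=0,\dots,m-1.$$
It is $n$-tame, and the coefficient of $y^k$ in its expansion on any cell of depth $s$ has modulus at most $C\|p\|2^{-(s+1)k}$.

*Truncation.* Let $p$ satisfy (SI). Apply Proposition 2.1 on each of the $m$ subintervals, and truncate the series at depth $s$ after degree $k_s=\lceil2D/(s+1)\rceil$. Margins remain nonnegative. By (b) and (c), the total error at a grid point is at most $CD4^{-D}\|p\|$. Moreover $\|p\|\le C\int_0^1p$, by equivalence of norms.

The truncated sums use the functions in (6) with $k\le k_s$ in place of $k\le n$, and $\sum_sk_s=O(D\ln D)$. We have thus found $Q\le D^2(\ln D)^C$ nonnegative functions $g_i$ on the grid $G'=\{i/(m2^D)\mid0\le i<m2^D\}$ such that every solution of (SI) satisfies
$$\Big|p(z)-\sum_iu_ig_i(z)\Big|\le\eta\int_0^1p,\qquad \eta=CD4^{-D},\tag{7}$$
for some $u\ge0$ and all $z\in G'$.

*The linear system.* We keep only a few of the constraints (7), using a maximal determinant as in Rothvoß (2013). Let $W$ be the span of the $g_i$ and the restrictions of $V$ to $G'$, and put $w=\dim W\le Q+\dim V$. Choose $z_1,\dots,z_w\in G'$ maximizing the absolute determinant of the evaluations of a basis of $W$. Cramer's rule gives
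$$\max_{G'}|f|\le w\max_k|f(z_k)|\qquad(f\in W).$$

Let $\Pi(p,u)\ge0$ consist of $u\ge0$ and (7) at $z_1,\dots,z_w$. These are $Q+2w$ homogeneous linear inequalities, and every solution of (SI) extends to a solution of them. Conversely, they imply $p\ge-w\eta\|p\|$ on $G'$. Since $\|p'\|\le C\|p\|$, they imply $p\ge-C2^{-D}\|p\|$ on $[0,1]$. It remains to take $D=\lceil\log_2(C/\epsilon)\rceil$. $\square$

## 3. A lower bound

The two logarithms have different sources. A generating function can be useful at essentially one scale near a given point, and there are about $\ln N$ scales. At any one scale, the useful functions must also distinguish that point from every possible position of a second zero. This takes about $\ln N$ functions.

**PROPOSITION 3.1.** *Let $4\le n\le N^{1/100}$, and let $g_1,\dots,g_q$ be nonnegative functions on $X_N$. Suppose that for every polynomial $p(y)=\prod_j(y-a_j)^2$ of degree between $4$ and $n$, with distinct $a_j\in X_N$, their conic hull contains a function $P$ satisfying*
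$$p\le P\le p\ln N+N^{-n-1}\quad\text{on }X_N.\tag{8}$$
*Then $q$ is at least the right-hand side of* (1).

We may assume that $\max g_i=1$ for every $i$ and that $q\le n^2\ln^2N$. The hypotheses force $N\ge2^{200}$, so $q\le N^{1/10}$.

**The test points.** Put
$$R=36q\ln N,\qquad B=\lceil R\rceil+1,\qquad D=\lfloor\tfrac14\log_BN\rfloor,\qquad\delta_t=B^{D-t}.$$
Then $D\ge1$ and $D\ge c\ln N/\Lambda$. For $0\le m<\lfloor\sqrt N/2\rfloor$, the $m$th *block* consists of the integers
$$m\lceil\sqrt N\rceil+\sum_{t=1}^D\xi_t\delta_t,\qquad\xi_t\in\{0,1\}.$$
Let $Z\subset X_N$ be the union of the blocks. Each block has diameter at most $N^{1/4}$, and different blocks are at distance at least $\sqrt N/2$.

A *pair of level $s$* is an ordered pair $(x,a)$ in one block whose digits first differ at position $s$. It satisfies $\delta_s/2\le|x-a|\le2\delta_s$. Let $I_t(a)$ be the set of points in the block of $a$ that share its first $t-1$ digits.

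For a nonnegative function $g$, put
$$W_t(a)=\delta_t^{-2}\max_{I_t(a)}g,\qquad W^*(a)=\max_{1\le t\le D}W_t(a).$$
We say that $g$ *serves* a pair $(x,a)$ of level $s$ if
$$g(x)>0\quad\text{and}\quad W^*(a)\le R\,g(x)/\delta_s^2.$$

**LEMMA 3.1.** *For each $g$ there are maps $\sigma,\sigma':Z\to\{1,\dots,D\}$ such that every pair $(x,a)$ served by $g$ has level $\sigma(x)$ or $\sigma'(a)$.*

**PROOF.** Let $\sigma(x)$ be the least level of a served pair with first entry $x$, chosen arbitrarily if there is none. Put
$$\sigma'(a)=\min\{t\mid W_t(a)\ge W^*(a)/R\}.$$
Suppose that $(x,a)$ is served and has level $s>r=\sigma(x)$. Take a served pair $(x,a')$ of level $r$.

For $t\le r$ we have $I_t(a)=I_t(a')$, so $W_t(a)\le Rg(x)/\delta_r^2$. For $r<t<s$ we have $I_t(a)\subset I_r(a')$, so
$$W_t(a)\le\delta_t^{-2}\delta_r^2W_r(a')\le Rg(x)/\delta_t^2.$$
Since $x\in I_s(a)$, also $g(x)/\delta_s^2\le W_s(a)$. Consequently, for every $t<s$,
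$$W_t(a)\le RB^{-2}g(x)/\delta_s^2\le RB^{-2}W^*(a)<W^*(a)/R.$$
On the other hand, $W_s(a)\ge g(x)/\delta_s^2\ge W^*(a)/R$. Hence $s=\sigma'(a)$. $\square$

Put $\gamma=(2qN^n\ln N)^{-1}$ and $S_i=\{y\in Z\mid g_i(y)\ge\gamma\}$. Let $d=\lfloor n/2\rfloor-1$.

**LEMMA 3.2.** *Let $(x,a)$ be a pair, and let $U$ be a nonempty set of at most $d$ points of $Z$ outside its block. Then there is an $i$ such that $g_i$ serves $(x,a)$, $x\in S_i$, and $S_i\cap U=\emptyset$.*

**PROOF.** Let $s$ be the level of the pair. Put $w(y)=\prod_{b\in U}(y-b)^2$ and $p(y)=(y-a)^2w(y)$. On the block of $x$,
$$w(y)\le(1+2N^{-1/4})^nw(x)\le2w(x).$$
Take $P=\sum_iu_ig_i$, with $u\ge0$, satisfying (8). For some $i$,
$$u_ig_i(x)\ge p(x)/q\ge\delta_s^2w(x)/(4q).$$
For $y\in I_t(a)$, we have $u_ig_i(y)\le P(y)\le9\delta_t^2w(x)\ln N$. These two inequalities show that $g_i$ serves $(x,a)$.

Since $p(x)\ge1$, we also have $u_ig_i(x)\ge1/q$. Together with $u_i\le\max P\le2N^n\ln N$, this gives $g_i(x)\ge\gamma$. Finally, $u_i\ge1/q$, so for $b\in U$,
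$$g_i(b)\le qN^{-n-1}<\gamma.\qquad\square$$

**PROOF OF PROPOSITION 3.1.** Let $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Put $\theta=\min\{1,\ln(2q)/d_2\}$, with $\theta=1$ if $d_2=0$.

*Removing large supports.* Call $i$ *sparse* if $|S_i|\le\theta|Z|$. There is a set $U_0\subset Z$ of at most $d_2$ points that meets $S_i$ whenever $i$ is not sparse. For $\theta=1$, take $U_0=\emptyset$. Otherwise, $d_2$ independent uniform points miss any given such $S_i$ with probability at most $1/(2q)$, and a union bound applies.

*Finding pairs served by few functions.* Define
$$J(x,a)=\{i\mid i\text{ is sparse},\ x\in S_i,\ g_i\text{ serves }(x,a)\}.$$
Choose $s$ uniformly from $\{1,\dots,D\}$, and then a uniform pair $(x,a)$ of level $s$. Each of $x$ and $a$ is uniform on $Z$ and independent of $s$.

Fix a sparse $i$, with maps $\sigma,\sigma'$ from Lemma 3.1. First,
$$\Pr\{s=\sigma(x),\ x\in S_i\}\le\theta/D.$$
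Next, let $f(a)=\max_t|S_i\cap I_t(a)|/|I_t(a)|$. For any $z>0$, the maximal sets $I_t(a)$ in which $S_i$ has density at least $z$ are disjoint. This gives the dyadic maximal inequality $\Pr\{f(a)\ge z\}\le\theta/z$, whence
$$\mathbf E f(a)\le\vartheta:=\theta\,(1+\ln(1/\theta)).$$
Given $a$ and $s$, the point $x$ is uniform on one half of $I_s(a)$. Therefore
$$\Pr\{s=\sigma'(a),\ x\in S_i\}\le2\vartheta/D.$$
Summing over $i$ yields $\mathbf E|J(x,a)|\le3q\vartheta/D$.

By Markov's inequality, at least half of the blocks contain a pair with
$$|J(x,a)|\le K:=6q\vartheta/D.$$
Discard those that meet $U_0$. At least $N^{1/3}$ blocks remain. In each remaining block $m$, choose such a pair $(x_m,a_m)$ and write $J_m=J(x_m,a_m)$.

*Distinguishing the blocks.* We use the private-subset argument for cover-free families (Erdős et al. 1985). Split $J_m$ into $d_1$ parts, possibly empty, each of size at most $k=\lceil K/d_1\rceil$. We claim that some part is contained in no $J_{m'}$ with $m'\ne m$.

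Otherwise choose such an $m'$ for each part, and let $U$ consist of the corresponding points $x_{m'}$ together with $U_0$. This is a nonempty set of at most $d$ points outside block $m$. It meets $S_i$ for every $i\in J_m$ and for every $i$ that is not sparse. This contradicts Lemma 3.2.

The parts given by the claim are distinct for distinct blocks. Hence $(q+1)^k\ge N^{1/3}$. In particular $k\ge2$, so
$$K/d_1\ge k/2\ge c\ln N/\Lambda.$$
Since $d_1\ge n/8$, we obtain
$$q=\frac{KD}{6\vartheta}\ge\frac{c\,n\ln^2N}{\vartheta\Lambda^2}.$$
Finally, $1/n\le\theta\le O(\Lambda/n)$ and $\theta\le1$. Thus $\vartheta\le\min\{1,O(\Lambda^2/n)\}$, and the result follows. $\square$

**PROOF OF THEOREM 1.2(ii).** The functions supplied by Yannakakis's theorem satisfy (8) with $P=p$. $\square$

**PROOF OF THEOREM 1.1(ii).** Let $\Pi$ be an $\epsilon$-approximation with $q$ inequalities. Choose $C$ such that $\|p\|\le C\int_0^1|p|$ on $V$. If $\Pi(p,u)\ge0$, then $\int|p|\le\int p+2\epsilon\|p\|$. For $\epsilon\le1/(4C)$ this gives $\|p\|\le2C\int p$, and hence
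$$p(x)+2C\epsilon\int_0^1p\ge0\qquad(x\in[0,1]).$$
By Farkas's lemma, there are numbers $g_i(x)\ge0$ such that, identically in $(p,u)$,
$$p(x)+2C\epsilon\int_0^1p=\sum_{i=1}^qg_i(x)\,\Pi_i(p,u).$$
Thus the conic hull of the functions $g_i$ contains $p_{a,b}+2C\epsilon\int p_{a,b}$ for all $a,b\in\Sigma$. These integrals are nonnegative and uniformly bounded, because analyticity makes the supremum over $\Sigma$ a norm on $V$.

Let $N=\lfloor\epsilon^{-1/10}\rfloor$, identify $X_N$ with a grid of step $|\Sigma|/N$ in $\Sigma$, and multiply the functions just obtained by $(N/|\Sigma|)^4$. For $p(y)=(y-a)^2(y-b)^2$, with $a,b\in X_N$, we get a function $P$ in the conic hull satisfying
$$p\le P\le\Gamma p+C'N^{-6},$$
where $C'$ depends only on $V$. For small $\epsilon$ this implies (8) with $n=4$. Proposition 3.1 completes the proof. $\square$

## 4. Concluding remarks

Proposition 3.1 tolerates multiplicative distortion, so it also applies to the four-dimensional polytope
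$$\mathbf T_N=\operatorname{conv}\{(\cos\varphi,\sin\varphi,\cos2\varphi,\sin2\varphi)\mid\varphi\in2\pi\mathbf Z/N\}.$$
Fawzi et al. (2016) proved that, for even $N$, this polytope is a projection of an affine section of a positive semidefinite cone of order $O(\ln N)$. They separated linear from semidefinite formulations using trigonometric cyclic polytopes of growing dimension. A nearly quadratic gap already occurs in dimension four.

**PROPOSITION 4.1.** *For large even $N$,* $\operatorname{xc}(\mathbf T_N)\ge c\,(\ln N/\ln\ln N)^2$.

**PROOF.** Index the vertices by $y\in X_N$. The function
$$P(y)=(N/2)^4\sin^2\frac{\pi(y-a)}N\,\sin^2\frac{\pi(y-b)}N$$
is a nonnegative affine function of the vertex. For $y,a,b\in X_{N/2}$ it lies between $p(y)=(y-a)^2(y-b)^2$ and $(\pi/2)^4p(y)$. Restrict the functions given by Yannakakis's theorem to $X_{N/2}$ and apply Proposition 3.1. $\square$

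Our results determine the exponent of $\ln(1/\epsilon)$ but leave a gap of a power of $\ln\ln(1/\epsilon)$. For quartics, Theorem 1.1(ii) and the bound of Bogomolov et al. reduce this gap to $(\ln\ln(1/\epsilon))^2$. We do not know whether $O(\ln^2(1/\epsilon))$ inequalities suffice for every fixed $V$.

The upper bounds are asymptotic existence statements for fixed $V$ or fixed $n$. Their constants are large, and we make no claim of practical efficiency. We also do not know whether the nearly quadratic dependence on $n$ in (1) can be attained when the dimension grows.
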